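# From learnable objects to unlearnable noncommuting random objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson and Benedikt, building on work in model theory, show that agnostic learnability survives when the range elements and parameters of a hypothesis class are replaced by arbitrarily correlated random variables. We determine how far this extends when the probability space is replaced by a tracial von Neumann algebra, so that the (finitely valued) random variables need not commute. Agnostic PAC learnability and agnostic online learnability are preserved for all classes exactly when the algebra has type I. The obstruction is one explicit concept class of Littlestone dimension at most four. Over $4^m\times4^m$ matrices, its expectation class shatters $m$ points. Up to a constant, it also has the largest Rademacher mean width among classes of VC dimension at most four, for every algebra and every sample size. No class of Littlestone dimension at most two can destroy PAC learnability in this way. Finally, over a suitable infinite-dimensional algebra, learnability fails for affine hyperplanes in $\overline{\mathbb F}_p^{\,5}$.

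## 1 Introduction

A hypothesis class is a function $\mathcal H(x,y)$ of a range element $x$ and a parameter $y$. Substituting random variables for $x$ and $y$ and taking the expectation gives a new class. Anderson and Benedikt (2025) prove that such *expectation classes* inherit agnostic PAC and agnostic online learnability. For a base class of VC dimension $d$, they show that $\tilde O(d/\epsilon^2)$ samples suffice. Their result allows any correlation between the range element and the parameter, and their conclusion singles out this generality for further study.

We ask where the tolerance for correlation ends. Their proof conditions on a sample point $\omega$, which fixes all the random variables at once. The definition of the class needs less: a joint law for one range variable and one parameter variable at a time.

Completely unrestricted pairwise laws destroy learnability for trivial reasons (Example 3.1). The standard intermediate model is noncommutative probability, which includes the statistics of two measurements on a maximally entangled state. In this model a class of $N$ hypotheses obeys the same $\log N$ bound as it does classically (Proposition 3). The question is whether the VC dimension, or at least the Littlestone dimension, can still replace $\log N$. We show that neither can.

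**Contributions: a counterexample and matching bounds.** Our example lives over the field with $2^m$ elements. The concept with parameter $(t,b_0,b_1)$ contains the point $(s,a_0,a_1)$ when
$$a_0+a_1t^2+b_0+b_1s^2=st\qquad\text{and}\qquad \operatorname{Tr}(st)=1 .$$
The first condition is so restrictive that the class can be learned online with four mistakes, whatever $m$ is. Yet noncommuting random variables can satisfy it with probability one for every pair $s,t$. What remains is $\operatorname{Tr}(st)$, which has VC dimension $m$ (Theorem 4).

We then prove upper bounds showing that this example is extremal for bounded VC dimension. Table 1 summarizes the results.

| Tracial algebra | Largest mean width at fixed VC dimension $d\ge4$ | Agnostic PAC and online learnability |
|---|---|---|
| Commutative | $\Theta(\sqrt n)$ | Preserved (prior work) |
| $D\times D$ matrices | $\Theta(\sqrt{n\log 2D})$ for $n\ge\log 2D$ | Preserved |
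| Any type I algebra | $o(n)$, determined up to a constant | Preserved |
| Not type I | $\Theta(n)$ | Not preserved |

*Table 1: Passing from a base class to its expectation class (Theorems 7 and 13).*

With classical randomness and $D=4^m\ge16$, the sample complexity of the example at constant confidence is $\Theta(\epsilon^{-2}\log D)$ (Theorem 8). The constant four is within one of optimal for PAC learning (Theorem 12). Hyperplanes in positive characteristic give a second example, using an infinite-dimensional algebra (Theorem 14).

**Organization.** Sections 2 and 3 give background and define the classes we study. Section 4 constructs the example. Section 5 proves the PAC bounds. Section 6 treats online learning and stability. Sections 7 and 8 discuss related work and open questions.

## 2 Preliminaries

Statements labelled *Fact* come from the literature. The letters $c,C$ denote positive absolute constants, $\log$ has base two, and $\sigma_1,\sigma_2,\dots$ are independent uniform signs. The second and fourth moments, with Hölder's inequality, give
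$$\sqrt{k/3}\le \mathbb E|\sigma_1+\dots+\sigma_k|\le\sqrt k. \tag{1}$$

**Hypothesis classes.** A hypothesis class is a function $\mathcal H:X\times Y\to[0,1]$, viewed as a family of functions on $X$ indexed by $Y$. Its dual exchanges $X$ and $Y$. A concept class takes values in $\{0,1\}$. We say that $\mathcal H$ *contains* a matrix if the matrix equals $(\mathcal H(x_i,y_j))_{i,j}$ for some $x_i$ and $y_j$.

We use the usual VC, Littlestone and fat-shattering dimensions. The VC dimension is at most the Littlestone dimension, which is at most the mistake bound of any deterministic realizable online learner.

**Mean width and learnability.** The Rademacher mean width is
$$\mathcal R_{\mathcal H}(n)=\sup_{x_1,\dots,x_n}\mathbb E\sup_{y}\sum_{i=1}^n\sigma_i\mathcal H(x_i,y).$$
The sequential mean width $\mathcal R^{Seq}_{\mathcal H}(n)$ takes the supremum over trees, in which $x_i$ may depend on $\sigma_1,\dots,\sigma_{i-1}$. Thus $\mathcal R\le\mathcal R^{Seq}$.

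**Fact 1** (Alon et al., 1997; Ben Yaacov, 2009; Rakhlin et al., 2015). *All fat-shattering dimensions of $\mathcal H$ are finite if and only if $\mathcal R_{\mathcal H}(n)=o(n)$. All sequential fat-shattering dimensions are finite if and only if $\mathcal R^{Seq}_{\mathcal H}(n)=o(n)$.*

Under the usual measurability hypotheses, these conditions characterize agnostic PAC learnability and agnostic online learnability, respectively. We take them as the meaning of those terms.

When we count samples, the learner must achieve excess squared loss at most $\epsilon$ with probability at least $1-\delta$. Example distributions are then assumed to have countable support, so that every event is measurable.

**Fact 2** (Haussler, 1995). *Let a concept class have VC dimension at most $d$, where $d\ge1$, and let $\nu$ be a finitely supported probability measure on $X$. For $0<\eta\le1$, some subfamily of at most $(30/\eta)^d$ concepts approximates every concept up to a symmetric difference of $\nu$-measure at most $\eta$.*

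**Matrices and tracial algebras.** We write $M_D$ for the complex $D\times D$ matrices and $\operatorname{tr}$ for the trace normalized by $\operatorname{tr}1=1$.

**Fact 3** (Oliveira, 2010; Tropp, 2012). *If $A_i\in M_D$ are self-adjoint and $\|\sum_iA_i^2\|\le v$, then $\mathbb E\operatorname{tr}\exp(\lambda\sum_i\sigma_iA_i)\le e^{\lambda^2v/2}$ for all real $\lambda$. Consequently, the expected maximum of the norms of $N$ such random sums is at most $\sqrt{2v\ln(2DN)}$.*

A *tracial algebra* $(\mathcal M,\tau)$ is a von Neumann algebra with a faithful normal state satisfying $\tau(AB)=\tau(BA)$. The commutative ones are the algebras $L^\infty(\Omega)$ of probability spaces, with $\tau$ the expectation.

**Fact 4** (Kadison and Ringrose, 1986, Chapters 6 and 8). *A tracial algebra is a direct sum of algebras $\mathcal M^{(D)}$, possibly zero, indexed by $D\in\{1,2,\dots,\infty\}$. Their identity elements have traces $w_D$ summing to one. For finite $D$, a nonzero summand is $L^\infty(\Omega_D)\otimes M_D$, with trace $w_D\int\operatorname{tr}$. If $\mathcal M^{(\infty)}$ is nonzero, it contains a unital copy of every matrix algebra.*

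The algebra has *type I* if $w_\infty=0$, and *type II$_1$* if $w_\infty=1$.

## 3 Hypothesis classes from noncommuting random objects

**Definition 1 (Random variable).** An $X$-valued random variable over $\mathcal M$ is a family $P=(P_x)_{x\in X}$ of mutually orthogonal projections in $\mathcal M$, finitely many of them nonzero, with sum $1$.

For two random variables $P$ and $Q$, the numbers $\tau(P_xQ_y)=\tau(Q_yP_xQ_y)$ are nonnegative. They form a joint law with marginals $\tau(P_x)$ and $\tau(Q_y)$.

**Definition 2 (Expectation class).** The class $\mathbb E_{\mathcal M}\mathcal H$ has the $X$-valued random variables as its range space and the $Y$-valued random variables as its parameter space. Its values are
$$\mathbb E_{\mathcal M}\mathcal H(P,Q)=\sum_{x,y}\mathcal H(x,y)\,\tau(P_xQ_y).$$

Writing $\mathcal H(P,y)=\sum_x\mathcal H(x,y)P_x$, this value equals $\sum_y\tau(Q_y\mathcal H(P,y))$. The result is an ordinary real-valued hypothesis class. In particular, the learner sees a complete description of each input $P$.

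**Example 3.1.** If $\mathcal M=L^\infty(\Omega)$, then $P$ and $Q$ are ordinary finitely valued random variables. We obtain the expectation class, in the sense of Anderson and Benedikt, of the measurable family $\mathcal H_\omega(P,Q)=\mathcal H(P(\omega),Q(\omega))$.

If $\mathcal M=M_D$, the joint law describes two parties who measure $P$ and the transpose of $Q$ on a maximally entangled state.

Arbitrary pairwise couplings would allow too much. Let $\mathcal H$ be equality on $\{0,1\}$, and let every variable be a fair coin. Declaring each pair to be equal or opposite produces any Boolean matrix.

The trace rules out this last behaviour, by a standard exponential moment argument.

**Proposition 3.** *If $|Y|=N$, then $\mathcal R_{\mathbb E_{\mathcal M}\mathcal H}(n)\le\sqrt{2n\ln N}$ for every tracial algebra $\mathcal M$.*

*Proof.* Put $S_y=\sum_i\sigma_i\mathcal H(P^i,y)$. For $\lambda>0$ and every $Q$, Jensen's inequality gives
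$$\exp\Big(\lambda\sum_y\tau(Q_yS_y)\Big)\le\sum_y\tau(Q_ye^{\lambda S_y})\le\sum_y\tau(e^{\lambda S_y}).$$
A product of contractions has trace of modulus at most one. Expanding powers therefore gives $\mathbb E\,\tau(S_y^k)\le\mathbb E(\sum_i\sigma_i)^k$, and so $\mathbb E\,\tau(e^{\lambda S_y})\le e^{\lambda^2n/2}$. The mean width is at most $(\ln N)/\lambda+\lambda n/2$. Optimize over $\lambda$. ∎

## 4 A learnable class with an unlearnable expectation class

Let $F=\mathbb F_{2^m}$, and let $\operatorname{Tr}:F\to\mathbb F_2=\{0,1\}$ be the field trace. The form $\operatorname{Tr}(st)$ is nondegenerate. Hence, as $t$ varies, it takes every pattern of values on an $\mathbb F_2$-basis of $F$.

**Theorem 4.** *There is a countable concept class $\mathcal S$, equal to its dual and of Littlestone dimension at most four, such that $\mathbb E_{M_{4^m}}\mathcal S$ contains the matrix $(\operatorname{Tr}(st))_{s,t\in\mathbb F_{2^m}}$ for every $m\ge1$.*

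*Consequently, if $\mathcal M$ has type II$_1$, then $\mathbb E_{\mathcal M}\mathcal S$ contains every finite Boolean matrix.*

A class containing every finite Boolean matrix is neither PAC learnable nor online learnable, even in the realizable case.

### 4.1 The base class

Let $X=Y$ be the disjoint union of the blocks $\mathbb F_{2^m}^3$ for $m\ge1$. For $x=(s,a_0,a_1)$ and $y=(t,b_0,b_1)$ in the same block, consider the equation
$$a_0+a_1t^2+b_0+b_1s^2=st. \tag{2}$$
Set $\mathcal S(x,y)=\operatorname{Tr}(st)$ if $x$ and $y$ lie in the same block and satisfy (2). Otherwise set $\mathcal S(x,y)=0$. This definition is symmetric in $x$ and $y$.

**Lemma 5.** *The class $\mathcal S$ can be learned online, in the realizable case, with at most four mistakes.*

*Proof.* We use the standard closure algorithm. Let $V$ be the set of parameters whose concepts contain every point on which the learner has erred. The learner predicts $1$ exactly when all members of $V$ do.

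By induction, the target stays in $V$, every mistake is on a positive example, and every mistake strictly shrinks $V$. No mistake is possible once $|V|=1$. It therefore suffices to show that $|V|\le2$ after three mistakes.

Let these occur at the distinct points $x^k=(s_k,a_0^k,a_1^k)$, for $k=1,2,3$. They lie in one block, and every surviving parameter satisfies (2) with each of them. Squaring is a bijection of the field. If $s_k=s_l$ with $k\ne l$, adding the two equations gives
$$(a_0^k+a_0^l)+(a_1^k+a_1^l)t^2=0.$$
The two coefficients are not both zero, so this determines $t$.

Suppose $s_1=s_2=s_3$. The first two points then determine both $t$ and $b_0+b_1s_1^2$. These determine the label of $x^3$, so the third mistake could not have occurred.

Thus two of the $s_k$ differ, and their equations determine $(b_0,b_1)$ from $t$. If two of the $s_k$ also coincide, then $|V|\le1$.

Finally, suppose the $s_k$ are distinct. Put
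$$\lambda_1=s_2^2+s_3^2,\qquad\lambda_2=s_1^2+s_3^2,\qquad\lambda_3=s_1^2+s_2^2.$$
In characteristic two,
$$\sum_k\lambda_k=\sum_k\lambda_ks_k^2=0,\qquad \sum_k\lambda_ks_k=(s_1+s_2)(s_1+s_3)(s_2+s_3)\ne0.$$
Adding the three instances of (2) with these weights eliminates $b_0$ and $b_1$. It leaves an equation $\alpha+\alpha't^2=\beta t$ with $\beta\ne0$, which has at most two roots. Hence $|V|\le2$. ∎

### 4.2 The random variables

The next lemma is a finite-field analogue of the magic square of Mermin (1990) and Peres (1990). The element $s$ plays the role of a row, and $t$ that of a column.

**Lemma 6.** *Over $M_{4^m}$ there are random variables $P^s$ supported on $\{s\}\times F^2$ and $Q^t$ supported on $\{t\}\times F^2$, for $s,t\in F$, such that $P^s_xQ^t_y\ne0$ implies (2).*

*Proof.* Let $\chi(u)=(-1)^{\operatorname{Tr}u}$. Then $\chi(u^2)=\chi(u)$. On the space with orthonormal basis $(e_z)_{z\in F^2}$, define unitaries
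$$W(u,v)e_z=\chi(v\cdot z)\,e_{z+u}\qquad(u,v\in F^2).$$
They satisfy $W(u,v)W(u',v')=\chi(v\cdot u')\,W(u+u',v+v')$. Set
$$U_s(\alpha,\beta)=W\big((\alpha,\alpha s^2),(\beta s^2,\beta)\big),\qquad
V_t(\alpha,\beta)=\chi(t^2\alpha\beta)\,W\big((\alpha,\beta),(t^2\beta,t^2\alpha)\big).$$

Both are representations of the additive group $F^2$. For $U_s$, the multiplication rule has $v\cdot u'=2\beta\alpha's^2=0$. For $V_t$, the accumulated sign is
$$\chi\big(t^2(\alpha\beta+\alpha'\beta'+\beta\alpha'+\alpha\beta')\big)=\chi\big(t^2(\alpha+\alpha')(\beta+\beta')\big).$$
Decomposing them into characters defines the projections:
$$U_s(\alpha,\beta)=\sum_{a\in F^2}\chi(\alpha a_0+\beta a_1)P^s_{(s,a)},\qquad
V_t(\alpha,\beta)=\sum_{b\in F^2}\chi(\alpha b_0+\beta b_1)Q^t_{(t,b)}.$$

For every $\xi\in F$, direct substitution gives
$$U_s(\xi,\xi t^2)=\chi(\xi^2s^2t^2)\,V_t(\xi,\xi s^2)=\chi(\xi st)\,V_t(\xi,\xi s^2).$$
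Multiply on the left by $P^s_{(s,a)}$ and on the right by $Q^t_{(t,b)}$. If the product of these projections is nonzero, then
$$\chi\big(\xi(a_0+a_1t^2)\big)=\chi\big(\xi(st+b_0+b_1s^2)\big)\qquad\text{for all }\xi\in F.$$
Nondegeneracy of the trace form gives (2). ∎

*Proof of Theorem 4.* Lemma 5 gives the dimension bound. By Lemma 6, $\mathcal S(x,y)=\operatorname{Tr}(st)$ whenever $P^s_xQ^t_y\ne0$. Therefore
$$\mathbb E_{M_{4^m}}\mathcal S(P^s,Q^t)=\operatorname{Tr}(st). \tag{3}$$
A type II$_1$ algebra contains every $M_{4^m}$ unitally, and its trace restricts to $\operatorname{tr}$. The last assertion follows. ∎

## 5 PAC learning of noncommutative expectation classes

For a tracial algebra with the weights of Fact 4, define
$$\rho_{\mathcal M}(n)=w_\infty n+\sum_{D<\infty}w_D\sqrt{n\min\{n,\log 2D\}}.$$

**Theorem 7.** *Let $\mathcal M$ be any tracial algebra and let $n,d\ge1$.*

*(a) Every concept class $\mathcal C$ of VC dimension at most $d$ satisfies $\mathcal R_{\mathbb E_{\mathcal M}\mathcal C}(n)\le C\sqrt d\,\rho_{\mathcal M}(n)$.*

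*(b) The class $\mathcal S$ satisfies $\mathcal R_{\mathbb E_{\mathcal M}\mathcal S}(n)\ge c\,\rho_{\mathcal M}(n)$.*

In particular, the classical rate $O(\sqrt n)$ holds for every VC class exactly when $w_\infty=0$ and $\sum_{D<\infty}w_D\sqrt{\log 2D}<\infty$.

The extra logarithm also appears in the number of samples required.

**Theorem 8.** *Let $\mathcal M=L^\infty[0,1]\otimes M_D$. If $\mathcal C$ has VC dimension at most $d$, where $d\ge1$, then the agnostic sample complexity of $\mathbb E_{\mathcal M}\mathcal C$ is*
$$O\!\left(\frac{d\log 2D+\log(1/\delta)}{\epsilon^2}\right).$$
*If $D=4^m$ with $m\ge2$, $\epsilon\le1/480$ and $\delta<1/7$, then every learner for $\mathbb E_{\mathcal M}\mathcal S$, proper or not, needs $\Omega(\epsilon^{-2}\log D)$ samples.*

### 5.1 The upper bound on mean width

For a hypothesis class $\mathcal H$, define
$$\Lambda_D(n)=\sup_{P^1,\dots,P^n}\mathbb E\sup_y\Big\|\sum_i\sigma_i\mathcal H(P^i,y)\Big\|,$$
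where the $P^i$ are random variables over $M_D$. Define $\Lambda^{Seq}_D(n)$ in the same way using trees. Both quantities are at most $n$.

The first step is the averaging argument of Ben Yaacov (2009) and Anderson and Benedikt, applied to the centre of $\mathcal M$.

**Lemma 9.** *We have $\mathcal R_{\mathbb E_{\mathcal M}\mathcal H}(n)\le w_\infty n+\sum_{D<\infty}w_D\Lambda_D(n)$. The same holds for the sequential quantities.*

*Proof.* Put $S_y=\sum_i\sigma_i\mathcal H(P^i,y)$, and split $\sum_y\tau(Q_yS_y)$ over the summands of Fact 4. The summand $D=\infty$ contributes at most $w_\infty n$. A finite $D$ contributes
$$w_D\int\sum_y\operatorname{tr}\big(Q_y(\omega)S_y(\omega)\big)\,d\omega\le w_D\int\sup_y\|S_y(\omega)\|\,d\omega .$$
The last integrand is measurable, since it is a Lipschitz function of finitely many matrices $P^i_x(\omega)$. It does not depend on $Q$. Take the expectation over the signs and apply Fubini's theorem. The same proof works for trees, which have finitely many nodes. ∎

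**Lemma 10.** *For a concept class $\mathcal C$ of VC dimension at most $d$, where $d\ge1$, we have $\Lambda_D(n)\le C\sqrt{dn\log 2D}$.*

*Proof.* Fix $P^1,\dots,P^n$ and define $S_y$ as above. Let $\nu(x)=\frac1n\sum_i\operatorname{tr}P^i_x$. Write $\operatorname{dist}(y,y')$ for the $\nu$-measure of the set where the two concepts differ.

The square of $\Delta_i=\mathcal C(P^i,y)-\mathcal C(P^i,y')$ is the sum of the $P^i_x$ over that set. A positive matrix $A$ satisfies $\|A\|\le D\operatorname{tr}A$, so
$$\Big\|\sum_i\Delta_i^2\Big\|\le Dn\operatorname{dist}(y,y'). \tag{4}$$

For each $k\ge0$, Fact 2 gives a net of radius $4^{-k}/D$ and size at most $(30D4^k)^d$. Let $y_k$ be a point of this net nearest to $y$. Since $\nu$ has finite support, $S_{y_k}=S_y$ for all large $k$. Thus
$$S_y=S_{y_0}+\sum_{k\ge1}(S_{y_k}-S_{y_{k-1}}).$$

Fact 3 applies to the first term with $v=n$. For the $k$th increment there are at most $(30D4^k)^{2d}$ choices, and (4) allows $v=5n4^{-k}$. Hence
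$$\mathbb E\sup_y\|S_y\|\le\sum_{k\ge0}\sqrt{10n4^{-k}\ln\big(2D(30D4^k)^{2d}\big)}\le C\sqrt{dn\log 2D}.\qquad∎$$

Lemmas 9 and 10, together with $\Lambda_D(n)\le n$, prove Theorem 7(a).

### 5.2 The lower bound on mean width

*Proof of Theorem 7(b).* Suppose first that a class takes every pattern of values in $\{0,\theta\}$ on $r\le n$ points. Form a sequence of length $n$ in which each point occurs at least $\lfloor n/r\rfloor\ge n/(2r)$ times. Choose the value $\theta$ at a point exactly when its signs have positive sum. By (1), this gives mean width at least
$$\frac{\theta r}{2}\sqrt{\frac n{6r}}\ \ge\ \frac\theta5\sqrt{nr}. \tag{5}$$

Fix $x_*,y_*$ with $\mathcal S(x_*,y_*)=0$. We apply (5) to each nonzero summand $\mathcal M^{(D)}$, with its trace normalized.

- If $D=\infty$, Theorem 4 allows $r=n$ and $\theta=1$.
- If $D\le3$, constant random variables allow $r=1$ and $\theta=1$.
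- If $4\le D<\infty$, let $m=\lfloor\log_4D\rfloor$. Place the variables of Lemma 6 in a $4^m\times4^m$ diagonal block. On the complementary block, give range variables the value $x_*$ and parameter variables the value $y_*$. This allows $r=\min\{n,m\}$ and $\theta=4^m/D\ge1/4$. Here $\log 2D\le5m$.

In each case, (5) is at least $c$ times the coefficient of $w_D$ in $\rho_{\mathcal M}(n)$.

For any finite set of summands, take the direct sums of these variables, using $x_*$ and $y_*$ on the remaining summands. Parameters can be chosen independently in different summands, so the lower bounds add with weights $w_D$. Taking the supremum over finite sets proves the claim. ∎

### 5.3 Sample complexity

For the lower bound we combine (3) with a majority encoding, as used for random access codes with shared randomness by Ambainis et al. (2008).

**Lemma 11.** *Let $m\ge2$, let $k$ be odd, and let $\mathcal M=L^\infty[0,1]\otimes M_{4^m}$. Put $N=(m-1)k$. There are $N$ range elements and a number $\gamma>0$, with $\frac1{12k}\le\gamma^2\le\frac1{4k}$, such that $\mathbb E_{\mathcal M}\mathcal S$ realizes every vector in $\{\frac12-\gamma,\frac12+\gamma\}^N$ on these elements.*

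*Proof.* Divide $[0,1]$ into equal intervals indexed by $\omega\in\{\pm1\}^k$. Fix an $\mathbb F_2$-basis $s_0,\dots,s_{m-1}$ of $F$.

For $1\le l<m$ and $1\le r\le k$, the range element $(l,r)$ equals $P^{s_l}$ where $\omega_r=1$, and $P^{s_l+s_0}$ where $\omega_r=-1$.

Given a sign array $(\zeta_{l,r})$, put $z_l(\omega)=\operatorname{sign}\sum_r\zeta_{l,r}\omega_r$. On the interval $\omega$, let the parameter be $Q^t$, where $t$ is determined by
$$\operatorname{Tr}(s_0t)=1,\qquad \operatorname{Tr}(s_lt)=\tfrac12(1+z_l(\omega))\quad(1\le l<m).$$
By (3), the value at $(l,r)$ on this interval is $\frac12(1+\omega_rz_l(\omega))$. By symmetry among the $k$ coordinates, its average is $\frac12+\gamma\zeta_{l,r}$, where $\gamma=\mathbb E|\sum_r\omega_r|/(2k)$. Now apply (1). ∎

*Proof of Theorem 8.* Symmetrization, contraction and bounded differences bound the uniform deviation of the empirical squared loss by $C\mathcal R(n)/n+C\sqrt{\log(2/\delta)/n}$, with probability at least $1-\delta$ (Bartlett and Mendelson, 2002). Theorem 7(a) then gives the upper bound, using approximate empirical risk minimization.

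For the lower bound we use Assouad's method. Let $k$ be the largest odd integer at most $1/(96\epsilon)$, and apply Lemma 11. Then $k\ge5$, $\gamma\le1/4$ and $\epsilon\le\gamma^2/8$.

Choose $\zeta\in\{\pm1\}^N$ uniformly. An example is a uniform range element $i$ with a Bernoulli label of mean $\frac12+\gamma\zeta_i$. The regression function belongs to the class. The excess loss of a predictor $h$ is therefore
$$\frac1N\sum_i\big(h(i)-\tfrac12-\gamma\zeta_i\big)^2.$$
This is at least $\gamma^2$ times the fraction of signs $\zeta_i$ misidentified by thresholding $h$ at $1/2$.

The Kullback–Leibler divergence between the two label laws is at most $4\gamma^2/(\frac14-\gamma^2)\le22\gamma^2$. Suppose the sample size satisfies $n\le N/(44\gamma^2)$. Flipping one sign then changes the law of the sample by divergence at most $1/2$. By Pinsker's inequality, the total variation distance is also at most $1/2$.

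Each sign is thus misidentified with probability at least $1/4$. It follows that, with probability at least $1/7$, more than an eighth of the signs are wrong. In that event the excess loss exceeds $\epsilon$. Some fixed $\zeta$ has at least this failure probability, so a successful learner needs
$$n>\frac N{44\gamma^2}\ge\frac{(m-1)k^2}{11}=\Omega(\epsilon^{-2}\log D).\qquad∎$$

### 5.4 No counterexample of Littlestone dimension two

**Theorem 12.** *If a concept class $\mathcal C$ has Littlestone dimension at most two, then $\mathcal R_{\mathbb E_{\mathcal M}\mathcal C}(n)\le3\sqrt n$ for every tracial algebra $\mathcal M$.*

*Proof.* We may assume that distinct parameters define distinct concepts. Fix $P^1,\dots,P^n$, and let $X_0$ be the finite union of their supports.

**Structure of the class.** Each $x$ divides $Y$ into two parts according to the value of $\mathcal C(x,y)$. One part, call it $Y_x$, is empty or has Littlestone dimension at most one.

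No point can divide $Y_x$ into two parts of size at least two, since this would give a shattered tree of depth two. Applying this to both $x$ and $x'$ shows that
$$|Y_x\cap Y_{x'}|\ge2\quad\Longrightarrow\quad|Y_x\mathbin\triangle Y_{x'}|\le2 .$$

Choose a maximal $Z\subseteq X_0$ such that $|Y_z\cap Y_{z'}|\le1$ for distinct $z,z'\in Z$. Every $x\in X_0$ then has some $z(x)\in Z$ with $|Y_x\mathbin\triangle Y_{z(x)}|\le2$. Therefore
$$\mathcal C(x,y)=r(x)+g_x(y)+\theta(x)\,\mathbf 1[y\in Y_{z(x)}],$$
where $r(x)\in\{0,1\}$, $\theta(x)=\pm1$ and $\sum_yg_x(y)^2\le2$. The term $r$ does not depend on the parameter, so it contributes zero to the mean width.

**The term $g$.** Give families $A=(A(y))_{y\in Y}$ in $\mathcal M$ the Hilbert norm $|A|^2=\sum_y\tau(A(y)^*A(y))$. Every parameter variable $Q$ is a unit vector. The family $G_i(y)=\sum_xg_x(y)P^i_x$ satisfies $|G_i|^2\le2$. So this term contributes at most $\mathbb E|\sum_i\sigma_iG_i|\le\sqrt{2n}$.

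**The last term.** Put
$$A^i_z=\sum_{x:\,z(x)=z}\theta(x)P^i_x,\qquad T_z=\sum_i\sigma_iA^i_z,\qquad S_y=\sum_{z:\,y\in Y_z}T_z .$$
We have $A^i_zA^i_{z'}=0$ for $z\ne z'$, and $\sum_z(A^i_z)^2=1$. Expanding the square gives
$$S_y^2=\sum_{z:\,y\in Y_z}T_z^2+\sum_{i\ne j}\sigma_i\sigma_jB_{ij}(y),\qquad\text{where}\quad
B_{ij}(y)=\sum_{\substack{z\ne z'\\ y\in Y_z\cap Y_{z'}}}A^i_zA^j_{z'} .$$

Because $\tau$ is a trace, for fixed $i,j$ the products $A^i_zA^j_{z'}$ are pairwise orthogonal for the inner product $\tau(A^*B)$. Their squared norms sum to one. Each pair $z\ne z'$ occurs for at most one $y$, so $|B_{ij}|\le1$.

By Cauchy–Schwarz, every $Q$ satisfies
$$\Big(\sum_y\tau(Q_yS_y)\Big)^2\le\sum_y\tau(Q_yS_y^2)\le\sum_z\tau(T_z^2)+\Big|\sum_{i<j}\sigma_i\sigma_j(B_{ij}+B_{ji})\Big| .$$
The first term on the right has expectation $n$. The products $\sigma_i\sigma_j$ with $i<j$ are orthonormal, so the second has expectation at most $\sqrt{4\binom n2}\le\sqrt2\,n$.

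Altogether, the mean width is at most $\big(\sqrt2+\sqrt{1+\sqrt2}\big)\sqrt n\le3\sqrt n$. ∎

## 6 Online learnability and stability

The dividing line is the same for PAC learning and online learning, and it applies to real-valued base classes.

**Theorem 13.** *For a tracial algebra $\mathcal M$, the following are equivalent.*

1. *$\mathcal M$ has type I.*
2. *$\mathbb E_{\mathcal M}\mathcal H$ is agnostic PAC learnable whenever $\mathcal H$ is.*
3. *$\mathbb E_{\mathcal M}\mathcal H$ is agnostic online learnable whenever $\mathcal H$ is.*

### 6.1 Proof of the characterization

Suppose $w_\infty>0$. By Theorem 7(b), both mean widths of $\mathbb E_{\mathcal M}\mathcal S$ are at least $cw_\infty n$. Since $\mathcal S$ has finite Littlestone dimension, statements 2 and 3 both fail.

Now suppose $w_\infty=0$. We prove statement 3. The proof of statement 2 is the same, with sequences in place of trees.

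Fix $D$ and a finite $1/4$-net $\mathcal U_D$ of the unit sphere of $\mathbb C^D$. Every self-adjoint matrix $S$ satisfies $\|S\|\le2\max_{u\in\mathcal U_D}|\langle u,Su\rangle|$.

Consider a tree of random variables over $M_D$, and put $S_y=\sum_i\sigma_i\mathcal H(P^i,y)$. For fixed $u$, each node $P$ defines a probability distribution $x\mapsto\langle u,P_xu\rangle$. Sample a point at every node, independently of the signs. This gives a random tree in $X$. By Jensen's inequality,
$$\mathbb E\sup_y|\langle u,S_yu\rangle|\le\sup_{\text{trees in }X}\mathbb E\sup_y|Z_y|,\qquad\text{where}\quad Z_y=\sum_i\sigma_i\mathcal H(x_i,y).$$

For a fixed parameter $y_0$,
$$\sup_y|Z_y|\le|Z_{y_0}|+\sup_y(Z_y-Z_{y_0})+\sup_y(Z_{y_0}-Z_y).$$
The martingale sum $Z_{y_0}$ has mean zero and second moment at most $n$. Each of the last two terms has expectation at most $\mathcal R^{Seq}_{\mathcal H}(n)$, using the reflected tree for the second. Summing over the net gives
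$$\Lambda_D^{Seq}(n)\le2|\mathcal U_D|\big(\sqrt n+2\mathcal R^{Seq}_{\mathcal H}(n)\big).$$

If $\mathcal H$ is agnostic online learnable, this is $o(n)$ for each fixed $D$. Since $\Lambda^{Seq}_D(n)\le n$, Lemma 9 and dominated convergence give $\mathcal R^{Seq}_{\mathbb E_{\mathcal M}\mathcal H}(n)=o(n)$. ∎

### 6.2 A counterexample in a stable theory

Classical randomization preserves stability of theories (Ben Yaacov and Keisler, 2009). Our class $\mathcal S$ uses the trace of a finite field, so it is natural to ask whether a purely algebraic class can also fail. Affine hyperplanes in five dimensions form a class of finite Littlestone dimension, definable in the stable theory of algebraically closed fields.

**Theorem 14.** *For every prime $p$ there is a tracial algebra over which the expectation class of the affine hyperplanes in $\overline{\mathbb F}_p^{\,5}$ contains every finite Boolean matrix.*

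Here we make no claim that matrix algebras suffice. The construction is modelled on the small cancellation theorem of Slofstra and Zhang (2024), who also suggest using complexes of groups. We need the following form of the developability theorem.

Let $\Pi$ be a finite poset whose order complex is simply connected, two-dimensional and built from Euclidean triangles. Suppose we have groups $G_i$ for $i\in\Pi$, with injections $G_j\to G_i$ for $j<i$ that are compatible with composition.

The *local link* at $i$ is a metric graph. Its vertices are the elements above $i$, together with the cosets in $G_i$ of each $G_j$ with $j<i$. Its edges join:

- comparable elements above $i$;
- nested cosets belonging to comparable elements below $i$;
- each coset to each element above $i$.

The length of an edge is the angle at $i$ in the corresponding triangle.

**Fact 5** (Bridson and Haefliger, 1999, Theorem II.12.28). *If no local link has a cycle of length less than $2\pi$, then every $G_i$ embeds in the direct limit of this system of groups.*

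*Proof of Theorem 14.* Fix a finite field $F\subseteq\overline{\mathbb F}_p$ and an arbitrary function $f:F\times F\to F$. Write $v(t)=(1,t,t^2)$. For $s,t\in F$, take additive groups
$$Z=F,\qquad E_{s,t}=F\times F,\qquad A_s=F\times F^3,\qquad B_t=F\times F^3 .$$
Embed $Z$ as the first coordinate of each of the others. Embed $E_{s,t}$ by
$$(z,\xi)\mapsto(z,\xi v(t))\in A_s,\qquad (z,\xi)\mapsto(z+\xi f(s,t),\,\xi v(s))\in B_t .$$
These maps are compatible. The order complex is a cone with apex $Z$, so it is simply connected. Make all its triangles congruent and isosceles, with a right angle at $E_{s,t}$. There are three kinds of local link.

- At $Z$, the link is a complete bipartite graph with every edge subdivided once. Cycles have at least eight edges, each of length $\pi/4$.
- At $E_{s,t}$, the link is $K_{|F|,2}$. Cycles have at least four edges, each of length $\pi/2$.
- At $A_s$ or $B_t$, the link is the incidence graph between points of $F^3$ and lines whose direction is some $v(r)$. Two distinct lines share at most one point, so there is no four-cycle. A six-cycle would give three distinct linearly dependent vectors $v(r)$, which the Vandermonde determinant excludes. Cycles thus have at least eight edges, each of length $\pi/4$.

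By Fact 5, all these groups embed in their direct limit $G$. The subgroup $Z$ is central in $G$, since it lies in each of the abelian groups that generate $G$.

Let $\chi$ be a nontrivial additive character of $F$. In the group von Neumann algebra $L(G)$, with canonical unitaries $[g]$, the element
$$e=|F|^{-1}\sum_{z\in Z}\overline{\chi(z)}\,[z]$$
is a central projection of trace $1/|F|$. Work in $eL(G)$ with its normalized trace. There $[z]$ acts as the scalar $\chi(z)$.

The subgroups $\{0\}\times F^3$ of $A_s$ and $B_t$ give unitary representations $U_s$ and $V_t$ of $F^3$. The two embeddings of $E_{s,t}$ give
$$U_s(\xi v(t))=\chi(\xi f(s,t))\,V_t(\xi v(s))\qquad(\xi\in F).$$
Write $U_s(u)=\sum_a\chi(a\cdot u)P^s_a$ and $V_t(u)=\sum_b\chi(b\cdot u)Q^t_b$. Exactly as in Lemma 6, $P^s_aQ^t_b\ne0$ implies
$$(a_0+a_1t+a_2t^2)-(b_0+b_1s+b_2s^2)=f(s,t). \tag{6}$$

Assign $P^s_a$ to the point $(a_0,a_1,a_2,s,s^2)$. Assign $Q^t_b$ to the hyperplane
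$$x_1+tx_2+t^2x_3-b_1x_4-b_2x_5=b_0 .$$
By (6), the expectation class has value $\mathbf 1[f(s,t)=0]$ at $(P^s,Q^t)$. Every finite Boolean matrix arises from some $F$ and $f$. The tracial tensor product of these countably many algebras realizes all the matrices at once. ∎

## 7 Related work

Randomization of structures goes back to Keisler (1999). Ben Yaacov and Keisler (2009) and Ben Yaacov (2009) proved that it preserves stability and NIP. Anderson and Benedikt (2025) turned these ideas into quantitative learning bounds, improving those of Hu et al. (2022) for selectivity functions. All of these works use a classical probability space. The counterexamples of Anderson and Benedikt concern realizable learning of real-valued base classes. Ours concern agnostic learning and start from concept classes.

Proposition 3 is in the spirit of Nayak's (1999) bound on random access codes and of information causality (Pawłowski et al., 2009). Aaronson (2007) used random access codes to learn $D$-dimensional quantum states with a number of samples logarithmic in $D$. Ver Steeg and Wehner (2009) showed that efficient learning of states fails in theories with stronger correlations. Theorem 4 shows that, once cardinality is replaced by VC dimension, ordinary quantum correlations already defeat every bound independent of $D$.

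Magner and Padakandla (2023) and Pérez-Guijarro (2026) study failures of classical criteria when the learner's inputs are physical quantum states. That obstacle is absent here, because our learner knows its inputs exactly.

The operators in Lemma 6 are the standard real Pauli operators, whose connection with quadratic forms in characteristic two is developed by Calderbank et al. (1997). Generalizations of the magic square include those of Cleve and Mittal (2014), Arkhipov (2012), Slofstra and Zhang (2024), and van Dobben de Bruyn et al. (2026). Those works concern whether constraint systems have classical or operator solutions. Our application needs arbitrarily many rows and columns, with every row constrained against every column, while the Littlestone dimension stays bounded. We know of no earlier result deriving a failure of VC theory from such a system.

## 8 Conclusions

Among tracial algebras, the preservation theorems for expectation classes extend exactly to those of type I. At every fixed VC dimension of at least four, the single class $\mathcal S$ attains the worst mean width up to a constant.

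Three questions remain open. The least Littlestone dimension at which PAC preservation fails is three or four, and we have not decided which. We have not shown that the joint dependence $d\log D$ in Theorem 8 is necessary when both parameters grow. Finally, both of our examples use positive characteristic. We do not know whether a semialgebraic class over the reals can fail.
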